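# Safe Diverse Sampling from Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a diverse subset from a pool of language model samples changes the law of each sample, and it can lower pass@$K$. We show that both costs can be removed exactly. We give a rule, SafePool, that selects $K$ strings from an i.i.d. pool of fixed, polynomial size using only their embeddings. For every language model, each selected string is an exact model sample, and pass@$k$ is at least that of independent sampling for every $k\le K$ and every notion of correctness. The expected regularized log-determinant is within $1+\gamma$ nats per string of the best attainable by any sampler that preserves the model's distribution, for any chosen $\gamma>0$. The constant $1$ is optimal, even for samplers with full knowledge of the model. The pool size depends on neither the model nor the embedding dimension. For M-concave (gross substitutes) diversity objectives, the loss per string can be made arbitrarily small. For general submodular objectives, it cannot.

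## 1 Introduction

Someone who asks a language model for ten answers usually hopes that one of them is right. Ten independent samples often repeat a single idea, so it is tempting to generate many more and keep ten that differ. But the filter does not know which answers are right, and it may discard exactly those.

Prada-Corral et al. (2026) put such filtering on a principled basis. They target a determinantal point process (DPP) over strings and approximate it with PoolDPP, which selects from an importance-weighted pool. Their GSM8K results show the tension. Their two selection modes raise the log-determinant from $-20.0$ to $-15.8$ and $-9.6$. Meanwhile, per-chain accuracy falls from $0.682$ to $0.565$ and $0.502$, and pass@10 falls from $0.925$ to $0.915$.

Must diversity cost anything? A better approximation of their target would not settle this, because the target itself can lose almost all of its pass@$K$ (§2). We instead ask for the most diverse sampler that is *safe*: its strings follow the model, and on every task it is at least as likely as independent sampling to find a correct answer.

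Several earlier ideas give part of this. Arithmetic sampling (Vilnis et al., 2023) couples decoders while preserving the law of each output, and Sato (2026) also seeks diversity without a trade-off. Ranked set sampling (McIntyre, 1952; Takahasi and Wakimoto, 1968) selects $K$ of $K^2$ draws and is safe, but it spreads them along a single ordering. For a *known* distribution on a finite set, one can choose a DPP with prescribed marginals, as in maximum-entropy rounding (Asadpour et al., 2010) and survey design (Loonis and Mary, 2019). Capacity inequalities (Gurvits, 2008; Nikolov, 2015) then control its volume.

A language model's distribution over embeddings is available only through samples, and this is the obstacle. Suppose we apply the known construction to the pool's empirical distribution $\hat p$. The resulting bound on the probability of missing a set $A$ is $\mathbb E(1-\hat p(A))^K$. Jensen's inequality puts this on the wrong side of $(1-p(A))^K$ at every pool size.

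We propose SafePool, a selection rule that is exactly safe for all language models at once. It learns weights from one part of the pool and draws a diverse tuple from a second part. It then uses a third part to repair the law of each member, with a random walk whose reflection symmetry survives truncation. For the log-determinant with ridge $\varepsilon$, a pool of $O(K^3\log^6(1/\varepsilon)/\gamma^4)$ strings gives diversity within $(1+\gamma)K$ nats of the optimum (§5). Every safe sampler must lose $(1-o(1))K$ nats on some model (§6). To our knowledge, no earlier finite-pool rule is both safe and near-optimal for the log-determinant.

## 2 Safe Sampling

A **language model** is a probability distribution $p$ on a countable set $\mathcal Y$ of strings. We use only independent draws from $p$ and never its probabilities. Thus $p$ may be the output law of any single-string decoder, including a locally or globally annealed one. We write $p(f)=\sum_y p(y)f(y)$ and fix $K\ge2$. Logarithms are natural.

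A law $Q$ on $\mathcal Y^K$ is **faithful** to $p$ if each coordinate has law $p$. It is **safe** for $p$ if, in addition,

$$
\mathbb E_{Q}\prod_{j=1}^k f(y_j)\ \le\ p(f)^k\qquad\text{for all }k\le K\text{ and all bounded }f\ge0. \tag{1}
$$

Independent sampling gives equality. For laws on sets, the case $k=K$ is the generating-polynomial form of entropic independence (Anari et al., 2022).

**What safety gives.** Faithfulness preserves the mean of every per-string metric, such as accuracy or log-probability. Taking $f$ to be the indicator of the complement of $A$ in (1) gives

$$
Q(\text{some }y_j\in A,\ j\le k)\ \ge\ 1-(1-p(A))^k . \tag{2}
$$

So pass@$k$ is no lower than under independent sampling, whatever the set $A$ of correct answers. Summing (2) over a family of sets gives the same guarantee for recall. Applying it to the level sets of a reward shows that the best of $k$ rewards stochastically dominates its independent counterpart. The case $k=2$ of (1) shows that averages of bounded functions have no larger variance.

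**The $K$-DPP is not safe.** Let almost all of the mass of $p$ lie on equally likely strings that share one embedding, and let a fraction $K^{-1/2}$ of these be correct. Add $K-1$ rare, incorrect strings in new orthogonal directions. At any global temperature, the target of Prada-Corral et al. takes exactly one common string, so its pass@$K$ is $K^{-1/2}$. Independent sampling achieves about $1-e^{-\sqrt K}$.

## 3 Diversity Scores

A **score** is a symmetric function $V\colon\mathcal Y^K\to(0,\infty)$, and we measure diversity by $\log V$. The score has **range** $\ell\ge1$ if replacing one string changes $\log V$ by at most $\ell$. Our benchmark is

$$
\mathrm{OPT}(p)=\sup\{\mathbb E_Q\log V:\ Q\text{ faithful to }p\}.
$$

The competing laws need not be safe or computable.

**Repulsive scores.** For finite nonzero measures $\mu,\nu$ on $\mathcal Y$, define

$$
Z[\mu^k,\nu^{K-k}]=\sum_{y_1,\dots,y_K}V(y_1,\dots,y_K)\prod_{j\le k}\mu(y_j)\prod_{j>k}\nu(y_j),\qquad Z(\nu)=Z[\nu^K].
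$$

We call $V$ **repulsive** if, for all $\mu,\nu$ and $k\le K$,

$$
\frac{Z[\mu^k,\nu^{K-k}]}{Z(\nu)}\ \le\ \left(\frac{Z[\mu,\nu^{K-1}]}{Z(\nu)}\right)^{k}. \tag{3}
$$

**The log-determinant.** Let $\phi\colon\mathcal Y\to\mathbb R^D$ be a unit-norm embedding, and let $G$ be the Gram matrix of $\phi(y_1),\dots,\phi(y_K)$. For $0<\varepsilon\le1/2$, set

$$
V_\varepsilon=\det(\varepsilon I+G).
$$

Then $\log V_\varepsilon$ is the diversity metric of Prada-Corral et al. with a ridge, which they also add in their beam-search comparison. Some ridge is unavoidable here, since a finite pool consists of copies of one string with positive probability.

**Gross substitutes.** A real function $F$ on multisets of $K$ strings is **M-concave** (Murota, 2003) if it satisfies the following **exchange axiom**. Whenever $x$ occurs more often in $S$ than in $S'$, some $y$ occurs more often in $S'$ than in $S$ and satisfies

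$$
F(S)+F(S')\le F(S-x+y)+F(S'+x-y).
$$

This is the fixed-size form of the gross substitutes condition. Standard examples are the number of distinct interpretations and the dimension spanned by the embeddings. Another is the value of the best matching of the strings to users with different preferences.

**Proposition 3.1 (Two families of repulsive scores).** *The score $V_\varepsilon$ is repulsive and has range $\log(1+1/\varepsilon)$. If $F$ is bounded and M-concave, then $e^{\lambda F}$ is repulsive for every $\lambda>0$.*

▸ Proof in App. A.1.

## 4 Pool-Based Selection

Fix a repulsive score $V$ of range $\ell$. The **pool** is a sequence of $N$ independent draws from $p$. A **fresh** string is the next unused entry of the pool.

**Weights.** Each finite nonzero measure $\nu$ defines a **weight function**

$$
w_\nu(y)=\frac{Z(\nu)^{(K-1)/K}}{Z[\delta_y,\nu^{K-1}]}, \tag{4}
$$

where $\delta_y$ is the point mass at $y$. Strings that add more diversity to draws from $\nu$ receive less weight, which offsets the score's preference for them. The range condition gives $w_\nu(y)/w_\nu(y')\le e^\ell$ for all $y,y'$.

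The case $k=K$ of (3) reads

$$
Z(\mu)^{1/K}\le\sum_y\frac{\mu(y)}{w_\nu(y)},\qquad\text{with equality at }\mu=\nu. \tag{5}
$$

Hence $Z^{1/K}$ is concave, being a minimum of linear functions. Moreover, every weight function $w$ satisfies the **envelope bound**

$$
Z(w\mu)\le1\qquad\text{for every probability distribution }\mu. \tag{6}
$$

**Parameters.** Given $\gamma\in(0,1]$, set

$$
\eta=\frac{\gamma}{20\ell},\qquad R=\left\lceil\frac{4K\ell}{\eta^2}\right\rceil,\qquad n=\left\lceil\frac{8K^2\ell}{\eta^2}\right\rceil,\qquad m=K^2,\qquad M=\lceil\eta^{-2}\rceil .
$$

**Stage 1: Calibration.** Let $w_0=w_{\delta_z}$ for a fresh string $z$. For $t=0,\dots,R-1$, take $n$ fresh strings $z_i$ and set

$$
\nu_{t+1}=\frac1n\sum_{i=1}^n w_t(z_i)\,\delta_{z_i},\qquad w_{t+1}=w_{\nu_{t+1}}.
$$

Choose $w$ uniformly from $w_0,\dots,w_{R-1}$. This is a resampled version of the scaling iterations of Sinkhorn (1964) and Tyler (1987).

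**Stage 2: Proposal.** An **attempt** takes $m$ fresh strings $z_i$. For each ordered tuple of distinct indices, it returns $(z_{i_1},\dots,z_{i_K})$ with probability

$$
m^{-K}\,V(z_{i_1},\dots,z_{i_K})\prod_{j=1}^K w(z_{i_j}). \tag{7}
$$

It fails with the remaining probability. For determinants, this is PoolDPP-Sampling followed by a rejection step of the kind used by Dereziński et al. (2019).

Make up to $M$ attempts, and call the first returned tuple $(x_1,\dots,x_K)$. If all attempts fail, output $K$ fresh strings and stop.

**Stage 3: Exchange.** To flip the **coin** of a string $y$, take $m$ fresh strings $z_i$ and report heads with probability

$$
\frac{w(y)}{3\,m^{K-1}}\sum_{i_2,\dots,i_K\ \text{distinct}}V(y,z_{i_2},\dots,z_{i_K})\prod_{j=2}^K w(z_{i_j}). \tag{8}
$$

The **walk** of $y$ starts at $0$ and takes $M$ steps. Each step does one of the following, with equal probability:

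- Flip the coin of $y$, and move up by one on heads.
- Flip the coin of a fresh string, and move down by one on heads.

On tails, the walk stays where it is.

For each $j\le K$ independently, take a fresh string $y_j$ and run the walks of $x_j$ and $y_j$. If the first visits $-1$ and the second visits $+1$, output $x_j$ in position $j$. Otherwise output $y_j$.

## 5 Algorithm Analysis

Stages 2 and 3 make the output safe whatever weight function they receive. Stage 1 affects only diversity. We state the four steps of the argument here and prove them in App. A.

**The proposed tuple.** For a weight function $w$, let

$$
a=Z(wp),\qquad P_w(y_1,\dots,y_K)=\frac{V(y_1,\dots,y_K)}{a}\prod_{j=1}^K w(y_j)p(y_j).
$$

Each coordinate of $P_w$ has law $gp$, where $g(y)=w(y)Z[\delta_y,(wp)^{K-1}]/a$. Let $\tau$ be the total variation distance between $gp$ and $p$. By (6), the **defect** $\Delta(w)=-\log a$ is nonnegative. The algorithm knows none of these quantities.

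**Lemma 5.1 (Exact proposals and coins).** *The probabilities in (7) sum to at most $1$, and (8) is at most $1$. An attempt succeeds with probability at least $a/2$, and given success its output has law $P_w$. The coin of $y$ shows heads with probability $c\,g(y)$, where $c\ge a/6$ does not depend on $y$.*

▸ Proof in App. A.2.

**Repairing the marginal.** Given $w$, Stage 3 applies one Markov kernel $\mathcal T$ independently to each $x_j$.

**Lemma 5.2 (Exact exchange).** *The kernel $\mathcal T$ maps $gp$ to $p$. An input drawn from $gp$ is replaced with probability at most $2\tau+2\sqrt{12/(aM)}$.*

▸ Proof in App. A.3.

The walk is related to Bernoulli factories for Barker-type acceptance rules (Gonçalves et al., 2017; Agrawal et al., 2023). Couplings built from samples alone are also studied in *Sample-Only Coupling with a Retained Draw* (2027). Here, requiring both walks to succeed keeps the kernel exact at a fixed cost.

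**Diversity.** Define

$$
\Psi(w)=K\,p(\log w),\qquad c_K=\log\frac{K^K}{K!}<K.
$$

The constant $c_K$ is the one that appears in van der Waerden-type capacity bounds (Gurvits, 2008).

**Lemma 5.3 (Defect controls loss).** *For every weight function $w$ and every $Q$ faithful to $p$:*

1. $\tau\le\sqrt{\Delta(w)/(2K)}$;
2. $\mathbb E_Q\log V\le-\Psi(w)+\min\{c_K,\ \mathrm{KL}(Q\,\|\,p^{\otimes K})\}$;
3. $\mathbb E_{P_w}\log V\ge-\Psi(w)-\Delta(w)-K\ell\tau$.

▸ Proof in App. A.4.

**Lemma 5.4 (Dimension-free calibration).** *For every $p$, Stage 1 returns a weight function with*

$$
\mathbb E\,\Delta(w)\le\frac{2K\ell}{R}+\frac{4K^2\ell}{n}\le\eta^2 .
$$

▸ Proof in App. A.5.

The proof compares a new string with the strings that were used to fit the weights. Exchangeability takes the place of uniform convergence, so no dimension or moment condition enters.

**Theorem 5.5 (Safe selection).** *Let $V$ be a repulsive score of range $\ell$, and let $\gamma\in(0,1]$. SafePool selects $K$ entries from a pool of fixed size*

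$$
N=O(K^3\ell^6/\gamma^4).
$$

*For every language model $p$, its output law $\overline P$, averaged over the pool, is exchangeable and safe for $p$. For every $Q$ faithful to $p$,*

$$
\mathbb E_{\overline P}\log V\ \ge\ \mathbb E_Q\log V-\min\{c_K,\ \mathrm{KL}(Q\,\|\,p^{\otimes K})\}-\gamma K. \tag{9}
$$

*In particular, $\mathbb E_{\overline P}\log V\ge\mathrm{OPT}(p)-(1+\gamma)K$.*

▸ Proof in App. A.6.

**Corollary 5.6 (Determinants and gross substitutes).**

1. *For $V_\varepsilon$, Theorem 5.5 holds with $N=O(K^3\log^6(1/\varepsilon)/\gamma^4)$. The rule reads only the pool's Gram matrix and uses $\mathrm{poly}(N)$ real arithmetic operations, including roots.*
2. *Let $F$ be M-concave, and suppose that replacing one string changes $F$ by at most $1$. There is a safe selection rule with $N=O(K^3/\gamma^6)$ such that $\mathbb E F\ge\mathbb E_QF-\gamma K$ for every $p$ and every $Q$ faithful to $p$.*

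▸ Proof in App. A.6.

**Size of the gain.** Suppose the model has $K$ equally likely interpretations with orthogonal embeddings. Independent sampling covers about $(1-1/e)K$ of them in expectation, whereas SafePool covers at least $(1-\gamma)K$. For the log-determinant, the loss of independent sampling grows like $K\log(1/\varepsilon)$ as $\varepsilon\to0$. The loss of SafePool stays below $(1+\gamma)K$.

## 6 The Price of Safety

The loss of one nat per string comes from safety itself. The lower bounds below assume only (2) at $k=K$, and they allow the sampler to know the model completely.

**Theorem 6.1 (One nat per string is necessary).** *For $K\ge4$ and $0<\varepsilon\le1/2$, there are a finitely supported model $p$ and an embedding in $\mathbb R^K$ with the following property. If $Q$ has pass@$K$ at least that of independent sampling for every set $A$, then*

$$
\mathrm{OPT}(p)-\mathbb E_Q\log V_\varepsilon\ \ge\ c_K-2K\sqrt\varepsilon-4\sqrt{\frac{K\log K}{\varepsilon}}-\frac12 .
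$$

▸ Proof in App. A.7.

At $\varepsilon=K^{-1/2}$, the right-hand side is $(1-o(1))K$. Theorem 5.5 with $\gamma=K^{-1/4}$ matches it using a pool of polynomial size.

The hypothesis on $F$ in Corollary 5.6 cannot be weakened to submodularity. For functions of sets, the exchange axiom is necessary for safety to be free on every model.

**Proposition 6.2 (Beyond gross substitutes).**

1. *There are a model $p$ and a coverage function $F$, changing by at most $1$ per replacement, such that every safe law falls short of the best faithful law by at least $K(1-1/K)^K-1/2$.*
2. *Let $F$ be a function on the $K$-subsets of a finite set that violates the exchange axiom. For some $p$, every maximizer of $\mathbb E F$ among faithful laws on $K$ distinct strings violates (2) at $k=K$.*

▸ Proof in App. A.8.

## 7 Conclusion

A finite pool suffices to make a language model's samples diverse without changing their individual law or lowering pass@$k$ on any task. The single-string decoder can therefore be chosen for quality, and diversity can be added afterwards. Relative to the best faithful sampler, the worst-case price of safety is asymptotically one nat per string for the log-determinant. It is arbitrarily small for gross substitutes objectives.

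**Limitations.** The pool size is polynomial but far larger than the pools used in practice, and we report no experiments. Whether exact safety is possible with $\widetilde O(K)$ draws is open. The comparison with $\mathrm{OPT}$ says little when independent samples are already within $K$ nats of it, as happens with nearly orthogonal embeddings. Safety covers the metrics in §2 and makes no promise about others, such as majority voting. For general M-concave objectives, we bound the number of draws but not the time needed to evaluate (4), (7) and (8).

## A Deferred Proofs

The range condition implies that any two values of $\log V$ differ by at most $K\ell$. Thus $V$, each weight function $w$, and each density $g$ are bounded above and away from zero. All sums below converge.

### A.1 Proof of Proposition 3.1

**Determinants.** Write $|\nu|$ for the mass of $\nu$, and let $C_\nu=\sum_y\nu(y)\phi(y)\phi(y)^\top$. Let $e_j$ denote the $j$th elementary symmetric polynomial of a matrix's eigenvalues. Expanding $\det(\varepsilon I+G)$ in principal minors and applying Cauchy–Binet gives

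$$
Z(\nu)=\sum_{j=0}^K\binom Kj(\varepsilon|\nu|)^{K-j}\,j!\,e_j(C_\nu)
=\lim_{r\to\infty}K!\;e_K\!\left(C_\nu\oplus\frac{\varepsilon|\nu|}{r}I_r\right). \tag{10}
$$

The matrix on the right is positive semidefinite and linear in $\nu$.

The polynomial $e_K$ is hyperbolic with respect to every positive definite matrix (Gårding, 1959). So for positive semidefinite $A$ and $B$, the polynomial $t\mapsto e_K(A+tB)$ is zero or has only real roots. This property passes to the limit in (10). Since $Z(\nu+t\mu)$ has nonnegative coefficients and a positive constant term,

$$
Z(\nu+t\mu)=Z(\nu)\prod_{i=1}^K(1+t\lambda_i)\qquad\text{for some }\lambda_i\ge0.
$$

Comparing coefficients, $Z[\mu^k,\nu^{K-k}]/Z(\nu)=e_k(\lambda)/\binom Kk$. Now (3) is Maclaurin's inequality.

For the range, $V_\varepsilon$ equals the corresponding determinant for any $K-1$ of the strings, multiplied by a Schur complement in $[\varepsilon,1+\varepsilon]$.

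**M-concave functions.** We use three results of Brändén and Huh (2020):

- If $F$ is M-concave, then $\sum_\alpha e^{\lambda F(\alpha)}\nu^\alpha/\alpha!$ is a Lorentzian polynomial, where $\alpha$ ranges over multiplicity vectors of total $K$ (their Theorem 3.14).
- Nonnegative linear substitutions preserve the Lorentzian property (their Theorem 2.10).
- A bivariate polynomial $\sum_k\binom Kk b_k\,t^ks^{K-k}$ with $b_k>0$ is Lorentzian exactly when $(b_k)$ is log-concave.

On a finite set of strings, the first polynomial is $Z(\nu)/K!$. Hence $b_k=Z[\mu^k,\nu^{K-k}]$ is log-concave in $k$, and $b_k/b_0\le(b_1/b_0)^k$. This is (3) for finitely supported measures. Monotone convergence gives the general case. ∎

### A.2 Proof of Lemma 5.1

Let $\hat\mu=m^{-1}\sum_i\delta_{z_i}$, and let $\rho_k=m(m-1)\cdots(m-k+1)/m^k$. For $k\le K$, we have $\rho_k\ge1-\binom K2/m\ge1/2$.

**Attempts.** The probabilities in (7) are some of the nonnegative terms in the expansion of $Z(w\hat\mu)$ over index tuples. By (6), they sum to at most $1$.

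Strings at distinct indices are independent. So an attempt returns a given tuple $\mathbf y$ with probability

$$
\rho_KV(\mathbf y)\prod_jw(y_j)p(y_j)=\rho_K\,a\,P_w(\mathbf y).
$$

This gives both claims about attempts.

**Coins.** Apply (6) to $\mu=\frac1K\delta_y+\frac{K-1}K\hat\mu$, and keep only the terms of degree one in the first summand. This gives

$$
1\ge\left(\tfrac{K-1}{K}\right)^{K-1}w(y)\,Z[\delta_y,(w\hat\mu)^{K-1}]\ge\tfrac13\,w(y)\,Z[\delta_y,(w\hat\mu)^{K-1}].
$$

The last expression is at least (8). The expectation of (8) over the fresh strings is

$$
\tfrac13\rho_{K-1}\,w(y)\,Z[\delta_y,(wp)^{K-1}]=c\,g(y),\qquad c=\tfrac13\rho_{K-1}\,a\ge a/6. \qquad ∎
$$

### A.3 Proof of Lemma 5.2

**Reflection.** Since $p(g)=1$, the coin of a fresh string shows heads with probability $c$. The steps of the walk of $y$ are therefore independent. Each is $+1$ with probability $cg(y)/2$, is $-1$ with probability $c/2$, and is $0$ otherwise.

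Let $u(y)$ and $d(y)$ be the probabilities that the walk visits $+1$ and $-1$, respectively. Fix $i\le M$. Negation is a bijection between length-$i$ paths that first reach $+1$ at step $i$ and those that first reach $-1$ at step $i$. A path of the first kind has exactly one more up step than down steps. Its probability is thus $g(y)$ times that of its negation. Summing over paths and over $i$ gives

$$
u(y)=g(y)\,d(y). \tag{11}
$$

**Exactness.** Let $\theta=p(u)$, which equals $p(gd)$ by (11). Take independent $x\sim gp$ and $y\sim p$, and fix a string $z$.

The kernel keeps $x$, and $x=z$, with probability $g(z)p(z)d(z)\theta=p(z)u(z)\theta$. It outputs $y$, and $y=z$, with probability $p(z)(1-u(z)\theta)$. These add to $p(z)$. The total probability of keeping $x$ is $\theta^2$.

**Retention.** A simple symmetric walk of $J$ steps avoids $+1$ with probability

$$
\binom J{\lfloor J/2\rfloor}2^{-J}\le(J+1)^{-1/2}.
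$$

By a monotone coupling, the same bound holds for a walk biased upward.

In our walk, the number $J$ of nonzero steps is binomial with $M$ trials and success probability at least $c/2$. Therefore $\mathbb E(J+1)^{-1}\le2/(cM)$, and

$$
\mathbb E(J+1)^{-1/2}\le\zeta:=\sqrt{12/(aM)}.
$$

Given $J$, the nonzero steps are independent and go up with probability $g(y)/(1+g(y))$. If $g(y)\ge1$, it follows that $u(y)\ge1-\zeta$. If $g(y)\le1$, the mirror argument gives $d(y)\ge1-\zeta$, and (11) gives $u(y)\ge g(y)-\zeta$. Thus

$$
\theta\ge p(\min\{1,g\})-\zeta=1-\tau-\zeta .
$$

Finally, $1-\theta^2\le2(1-\theta)\le2\tau+2\zeta$. ∎

### A.4 Proof of Lemma 5.3

1. Apply (6) to the probability distribution $gp$, and then use Jensen's inequality:
$$
1\ge Z(wgp)=a\;\mathbb E_{P_w}\prod_jg(y_j)\ge a\exp\big(K\,\mathrm{KL}(gp\,\|\,p)\big).
$$
So $\mathrm{KL}(gp\,\|\,p)\le\Delta(w)/K$, and Pinsker's inequality gives the claim.

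2. Put $H(\mathbf y)=\log V(\mathbf y)+\sum_j\log w(y_j)$. Faithfulness gives $\mathbb E_QH=\mathbb E_Q\log V+\Psi(w)$. Apply (6) to $\mu=K^{-1}\sum_j\delta_{y_j}$, and keep the $K!$ terms that use each index once. This gives $K!\,K^{-K}e^{H(\mathbf y)}\le1$, so $H\le c_K$ everywhere. Separately, the Gibbs variational inequality gives
$$
\mathbb E_QH\le\mathrm{KL}(Q\,\|\,p^{\otimes K})+\log\mathbb E_{p^{\otimes K}}e^H .
$$
The last term is $\log a\le0$.

3. By the definition of $P_w$, we have $\mathbb E_{P_w}H=\mathrm{KL}(P_w\,\|\,p^{\otimes K})+\log a\ge-\Delta(w)$. Hence
$$
\mathbb E_{P_w}\log V\ge-\Delta(w)-K\,p(g\log w).
$$
The values of $\log w$ lie in an interval of length $\ell$, so $p(g\log w)\le p(\log w)+\ell\tau$. ∎

### A.5 Proof of Lemma 5.4

We show that each round increases $\Psi$ by almost the current defect, and that the total increase is bounded.

**One round.** Condition on $w_t$. Let $\nu=\nu_{t+1}$ be built from $z_1,\dots,z_n$. For the analysis, let $z_{n+1}$ be one more independent draw, and define

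$$
X=\frac Kn\cdot\frac{w_t(z_{n+1})\,Z[\delta_{z_{n+1}},\nu^{K-1}]}{Z(\nu)} .
$$

By (4), $w_t(z_{n+1})/w_{t+1}(z_{n+1})=(nX/K)\,Z(\nu)^{1/K}$. Taking logarithms and expectations,

$$
\mathbb E\,\Psi(w_{t+1})-\Psi(w_t)=-\mathbb E\log Z(\nu)-K\,\mathbb E\log\frac{nX}{K}. \tag{12}
$$

We have $\mathbb E\nu=w_tp$. Applying (5) with the weight function of $w_tp$ gives $\mathbb E Z(\nu)^{1/K}\le Z(w_tp)^{1/K}$. By Jensen's inequality, the first term of (12) is at least $\Delta(w_t)$.

**Exchangeability.** Let $\nu^+=n^{-1}\sum_{i=1}^{n+1}w_t(z_i)\delta_{z_i}$. Keeping the terms of degree at most one in the new point gives $Z(\nu^+)\ge(1+X)Z(\nu)$. Hence

$$
\frac X{1+X}\le1-\frac{Z(\nu)}{Z(\nu^+)} .
$$

Expand $Z(\nu^+)$ over index tuples in $\{1,\dots,n+1\}^K$. The right-hand side is the fraction of this sum contributed by tuples that use index $n+1$. The analogous fractions for the $n+1$ indices sum to at most $K$. They have equal expectations, because the $z_i$ are exchangeable given $w_t$. Therefore

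$$
\mathbb E\,\frac X{1+X}\le\frac Kn. \tag{13}
$$

**Large values of $X$.** Both $w_t(y)$ and $Z[\delta_y,\nu^{K-1}]$ vary with $y$ by a factor of at most $e^\ell$. Also,

$$
Z(\nu)=\frac1n\sum_{i\le n}w_t(z_i)\,Z[\delta_{z_i},\nu^{K-1}].
$$

It follows that $X\le e^{2\ell}K/n\le e^{2\ell}$. Using $\log(1+X)\le X$ and $\ell\ge1$,

$$
\log(1+X)\le\frac X{1+X}\big(1+\log(1+X)\big)\le4\ell\,\frac X{1+X}.
$$

Jensen's inequality and two applications of (13) now give

$$
\mathbb E\log\frac{nX}K=\mathbb E\log\frac{nX}{K(1+X)}+\mathbb E\log(1+X)\le0+\frac{4\ell K}n .
$$

Substituting into (12),

$$
\mathbb E[\Psi(w_{t+1})\mid w_t]\ \ge\ \Psi(w_t)+\Delta(w_t)-\frac{4\ell K^2}n. \tag{14}
$$

**Telescoping.** Lemma 5.3(2) with $Q=p^{\otimes K}$ gives $\Psi(w_R)\le-\mathbb E_{p^{\otimes K}}\log V$.

For the initial weights, (4) gives $w_0(y)\ge e^{-\ell}\,V(z,\dots,z)^{-1/K}$. So $\Psi(w_0)\ge-K\ell-\log V(z,\dots,z)$. Together these bounds give $\Psi(w_R)-\Psi(w_0)\le2K\ell$.

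Take expectations in (14), sum over $t<R$, and divide by $R$. ∎

### A.6 Proofs of Theorem 5.5 and Corollary 5.6

**Pool size.** The algorithm uses at most

$$
1+Rn+Mm+K+2KM(m+1)=O(K^3\ell^2/\eta^4)=O(K^3\ell^6/\gamma^4)
$$

strings.

**Safety.** Condition on $w$ and on whether Stage 2 succeeds. On failure, the output has law $p^{\otimes K}$, which is exchangeable and safe.

On success, $(x_1,\dots,x_K)\sim P_w$ by Lemma 5.1. The outputs $o_j$ are obtained by applying $\mathcal T$ independently to the $x_j$. They are exchangeable, and each has law $p$ by Lemma 5.2.

Let $f\ge0$ be bounded, and put $h(x)=\sum_z\mathcal T(x,z)f(z)$. Apply (3) with $\nu=wp$ and $\mu=hwp$:

$$
\mathbb E\prod_{j\le k}f(o_j)=\mathbb E_{P_w}\prod_{j\le k}h(x_j)\le p(gh)^k=p(f)^k .
$$

The last equality is Lemma 5.2. The bound does not depend on what we conditioned on, so it also holds for the mixture $\overline P$.

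**Diversity.** Fix a faithful $Q$, and let

$$
B=\mathbb E_Q\log V-\min\{c_K,\ \mathrm{KL}(Q\,\|\,p^{\otimes K})\}.
$$

Call $B-\log V$ the shortfall of an output. It never exceeds $K\ell$. We consider three cases.

- The event $\Delta(w)>1$ has probability at most $\eta^2$, by Lemma 5.4 and Markov's inequality.
- If $\Delta(w)\le1$, then $a\ge1/e$. Stage 2 then fails with probability at most $(1-\frac1{2e})^M\le e^{-M/6}\le3/\sqrt M$.
- Suppose $\Delta(w)\le1$ and Stage 2 succeeds. By Lemma 5.3(2) and (3), the proposed tuple has expected shortfall at most $\Delta(w)+K\ell\tau$. By Lemma 5.2, each member is replaced with probability at most $2\tau+12/\sqrt M$, and each replacement costs at most $\ell$.

Lemmas 5.3(1) and 5.4 give $\mathbb E\tau\le\eta/2$. Since $M\ge\eta^{-2}$, the expected shortfall is at most

$$
\eta^2+K\ell\left(\eta^2+\tfrac32\eta+15\eta\right)\le20K\ell\eta=\gamma K .
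$$

This proves (9) and the theorem. ∎

**Corollary 5.6(1).** Proposition 3.1 supplies the hypotheses, so only the running time remains.

For finitely supported $\nu$, the matrix $C_\nu$ has the same nonzero eigenvalues as the weighted Gram matrix. So (10) evaluates $Z(\nu)$ from a characteristic polynomial. The quantity $K\,Z[\delta_y,\nu^{K-1}]$ is the linear coefficient of $t\mapsto Z(\nu+t\delta_y)$, which interpolation recovers. This computes (4).

For an attempt, define

$$
L_{ii'}=\frac{\sqrt{w(z_i)w(z_{i'})}}m\Big(\varepsilon\mathbf 1\{i=i'\}+\phi(z_i)^\top\phi(z_{i'})\Big).
$$

The attempt succeeds with probability $K!\,e_K(L)$. It then returns a sample of the $K$-DPP with kernel $L$, in uniformly random order, which takes polynomial time (Kulesza and Taskar, 2012).

For a coin, append a row and column for $y$ to form $L^+$. Then (8) equals $\frac m3(K-1)!\,\big(e_K(L^+)-e_K(L)\big)$.

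**Corollary 5.6(2).** Take $V=e^{\lambda F}$ with $\lambda=2/\gamma$. This score is repulsive and has range $\lambda$. Apply Theorem 5.5 with accuracy parameter $1$, and divide by $\lambda$. The loss is at most $2K/\lambda=\gamma K$, and $N=O(K^3\lambda^6)$. ∎

### A.7 Proof of Theorem 6.1

Let $p$ be uniform on $K^4$ strings, divided into $K^3$ **groups** of $K$ strings each. Call a tuple **scattered** if it meets $K$ different groups.

**Safe tuples are scattered.** Apply (2) at $k=K$ to each group and sum. The expected number of groups met is at least

$$
K^3\big(1-(1-K^{-3})^K\big)\ge K-\binom K2K^{-3}\ge K-\frac1{2K}.
$$

This number is an integer and is at most $K$. Therefore

$$
Q(\text{scattered})\ge1-\frac1{2K}. \tag{15}
$$

**The embedding.** Embed the groups as independent, uniformly random orthonormal bases of $\mathbb R^K$. A uniformly chosen group, in random order, is a faithful tuple with $\log V_\varepsilon=K\log(1+\varepsilon)$. By Hadamard's inequality, no tuple does better. So $\mathrm{OPT}(p)=K\log(1+\varepsilon)\ge0$.

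**Scattered tuples have small volume.** A fixed scattered tuple is embedded as $K$ independent uniform unit vectors. The expansion in (10), with mass $1$ and second-moment matrix $I/K$, gives

$$
\mathbb E V_\varepsilon=\frac{K!}{K^K}\sum_{i=0}^K\binom Ki\frac{(\varepsilon K)^i}{i!}
\le\frac{K!}{K^K}\sum_{i\ge0}\left(\frac{(K\sqrt\varepsilon)^i}{i!}\right)^2\le e^{-c_K+2K\sqrt\varepsilon}.
$$

Hence $\mathbb E\log V_\varepsilon\le-c_K+2K\sqrt\varepsilon$.

The gradient of $\Phi\mapsto\log\det(\varepsilon I+\Phi^\top\Phi)$ is $2\Phi(\varepsilon I+\Phi^\top\Phi)^{-1}$. Its singular values have the form $2\sigma/(\varepsilon+\sigma^2)\le\varepsilon^{-1/2}$. So the function is $\sqrt{K/\varepsilon}$-Lipschitz in the Frobenius norm.

On a product of unit spheres in $\mathbb R^K$, a $\Lambda$-Lipschitz function is subgaussian with variance proxy $\Lambda^2/(K-2)$. This follows from the log-Sobolev inequality for the sphere and its tensorization (Ledoux, 2001, Ch. 5). For $K\ge4$, our proxy is at most $2/\varepsilon$.

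There are at most $K^{4K}$ scattered tuples. The subgaussian maximal inequality gives

$$
\mathbb E\max_{\text{scattered}}\log V_\varepsilon\le-\Gamma,\qquad\Gamma=c_K-2K\sqrt\varepsilon-4\sqrt{K\log K/\varepsilon}.
$$

Fix an embedding for which the maximum is at most $-\Gamma$.

**The gap.** The quantity $\mathrm{OPT}(p)-\log V_\varepsilon$ is nonnegative on all tuples and at least $\Gamma$ on scattered ones. If $\Gamma\le0$, there is nothing to prove. Otherwise, (15) and $\Gamma\le K$ show that its expectation is at least $(1-\frac1{2K})\Gamma\ge\Gamma-\frac12$. ∎

### A.8 Proof of Proposition 6.2

1. Use the model of App. A.7, and write its strings as pairs $(i,s)$, with group $i\le K^3$ and position $s\le K$. Let $(i,s)$ cover those $v\in\{1,\dots,K\}^{K^3}$ with $v_i=s$. Let $F$ be $K$ times the fraction of all $v$ that are covered.

   Each string covers a fraction $1/K$, so a replacement changes $F$ by at most $1$. A whole group has $F=K$, which is therefore the faithful optimum. A scattered tuple has $F=K-K(1-1/K)^K$. The claim follows from (15).

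2. We use two characterizations. First, $F$ satisfies the exchange axiom if, for every additive function $h$, the maximizers of $F-h$ are the bases of a matroid (Murota, 2003, Theorem 6.30). Second, a family of $K$-sets is the set of bases of a matroid exactly when every edge of the convex hull of their indicator vectors joins two sets that differ by one swap (Gelfand et al., 1987).

   So for some $h$, the hull of the maximizers of $F-h$ has an edge joining sets $S$ and $S'$ with $|S\setminus S'|\ge2$. Let $p=(\mathbf 1_S+\mathbf 1_{S'})/(2K)$. The equal mixture of $S$ and $S'$, in random order, is faithful to $p$.

   All faithful laws have the same value of $\mathbb E h$. Hence every optimal one is supported on maximizers of $F-h$. Its mean indicator vector is the midpoint of the edge, so it gives probability $1/2$ to each of $S$ and $S'$.

   Such a law meets $A=S\setminus S'$ with probability $1/2$. Since $p(A)\ge1/K$, independent sampling meets $A$ with probability at least $1-1/e>1/2$. ∎
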